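# When Are Gaussian Noise Models Safe? A Sharp Criterion for Convex Predictive Safety Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Learned dynamics models usually predict Gaussian noise, although real noise is rarely Gaussian. We determine when a failure probability computed with Gaussian noise bounds the true one. Our results concern *convex plans*, which consist of convex constraint sets and a convex set-valued enclosure of the possibly nonlinear, heteroscedastic dynamics.

Suppose that, given the past, the noise is dominated by the model's Gaussian in the convex order. Then the feedback that is optimal in the Gaussian model fails with probability at most 3.25 times its Gaussian risk. The constant does not depend on the dimension, the horizon or the number of constraints, and it cannot be smaller than $e$.

Conversely, for every integrable i.i.d. noise that is not dominated, there are linear systems with polytopic constraints whose Gaussian risk is arbitrarily small, while every controller fails with probability arbitrarily close to one. This can happen even if the model has the correct covariance.

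By a theorem of van Handel, one universal inflation of the model therefore covers all sub-Gaussian noise. Given valid enclosures and an invariant terminal set, we obtain a predictive safety filter whose guarantee holds for every agent and over unlimited time.

## 1 Introduction

A predictive safety filter (PSF) lets an action of a reinforcement learning (RL) agent pass if a model shows that the system can still be steered to safety (Wabersich & Zeilinger, 2018). The filter UPSi of Frauenknecht et al. (2026) uses a probabilistic neural ensemble as this model. Its authors assume bounded noise whose covariance is dominated by the predicted one, and they prove that a worst-case ellipsoidal tube contains all outcomes. Their RL experiments instead propagate the noise as if it were Gaussian. This is less conservative, but comes without a guarantee.

What must the real noise satisfy for a Gaussian risk computation to be trusted? For a single linear constraint under linear feedback, scalar tail bounds give an answer. A filter, however, must satisfy many constraints jointly over time, and the best backup controller is nonlinear. Union bounds then lose factors that grow with the problem. Comparison theorems for convex costs do not apply, because a failure probability is not a convex function.

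We give a necessary and sufficient condition for convex plans. In particular,

- we prove that convex-order domination transfers Gaussian risk to the real system, under optimal nonlinear feedback and with a loss of at most a factor 3.25 (Theorem 2);
- we derive a PSF with a lifetime guarantee, assuming valid enclosures and a terminal controller (Theorem 4);
- we prove that for i.i.d. noise no weaker condition suffices, so that a conservative covariance is not enough (Theorem 6).

These results rest on a dimension-free comparison inequality (Theorem 1).

## 2 Background

### 2.1 Dynamics Modeling

We consider environments

$$S_{t+1}=\mu(S_t,A_t)+L(S_t,A_t)W_t \tag{1}$$

with state $S_t\in\mathbb R^{n_S}$, action $A_t\in\mathbb R^{n_A}$ and noise $W_t\in\mathbb W\subseteq\mathbb R^{n_W}$. The set $\mathbb W$ may be unbounded. We write $x=(s,a)$. The history $\mathcal H_t$ contains everything up to and including the choice of $A_t$, and all controllers are measurable. Safety means $(S_t,A_t)\in\mathbb S\times\mathbb A$.

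Throughout, $G$ is a standard Gaussian vector with law $\gamma$, and $\Phi$ and $\varphi$ are the standard normal distribution function and density. We set

$$\theta:=\Phi(-1/2)=0.3085\ldots,\qquad 1/\theta<3.25 .$$

### 2.2 Convex Order and Log-Concavity

For integrable random vectors, $X\le_{\rm cx}Y$ means that $\mathbb Ef(X)\le\mathbb Ef(Y)$ for all convex Lipschitz functions $f$. If $X\le_{\rm cx}G$, then $X$ is centered and has covariance at most $I$. The converse is false.

We use three classical facts.

- **(Prékopa, 1973)** Linear images of log-concave distributions are log-concave. A real log-concave variable has a log-concave survival function.
- **(Grünbaum, 1960; Lovász & Vempala, 2007)** A centered, nonconstant, log-concave real variable $Z$ satisfies $\mathbb P(Z>0)\ge 1/e$.
- **(Ehrhard, 1983)** For convex sets $C,C'$ of positive Gaussian measure and $\lambda\in(0,1)$,
$$\Phi^{-1}\big(\gamma(\lambda C+(1-\lambda)C')\big)\ge\lambda\Phi^{-1}(\gamma(C))+(1-\lambda)\Phi^{-1}(\gamma(C')).$$

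## 3 Related Work

Rigorous PSFs use worst-case tubes (Koller et al., 2018; Frauenknecht et al., 2026) or probabilistic reachable sets (Wabersich et al., 2022). Non-Gaussian noise has been handled through moment generating functions (Nemirovski & Shapiro, 2006; Ao et al., 2025) and moment ambiguity sets (Van Parys et al., 2016). Recent certificates use sampled trajectories (Calafiore, 2026; Cherenson et al., 2026). These methods certify a given backup controller or a restricted class of controllers. They do not compare with the smallest achievable failure probability, which is given by dynamic programming (Abate et al., 2008). For linear systems with convex constraints, Vinod & Oishi (2021) show that the optimal safety probability is log-concave. We need the stronger concavity that follows from Ehrhard's inequality.

Propagating the convex order through dynamics is classical when the value function is convex (Hajek, 1985; Müller, 1997; Pagès, 2016). In one dimension, comparisons of convex functions yield tail comparisons (Pinelis, 1998; Bentkus, 2004), and this literature contains the scalar case of our Theorem 1(b). Van Handel (2025) proves that every sub-Gaussian vector is dominated in the convex order by a universal multiple of $G$. Zhang (2026) finds the sharp constant in one dimension.

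We borrow the idea of splitting a Gaussian into log-concave pieces with prescribed barycenters from the solution of Talagrand's convexity problem by Hua et al. (2026). We prove the version we need. Supermartingale certificates go back to Kushner (1967), and carrying over unspent risk appears in Huang et al. (2021). To our knowledge, the multivariate inequalities of Theorem 1 and the resulting characterization for feedback control are new.

## 4 Problem Setting

**Assumption 1 (Dominated noise).** For every $t$, the conditional law of $W_t$ given $\mathcal H_t$ satisfies $W_t\le_{\rm cx}G$ almost surely.

The noise law need not be known, and an adversary may choose it anew after seeing each action. If only $W_t\le_{\rm cx}cG$ holds, we replace $(L,W_t)$ by $(cL,W_t/c)$. This inflates the model covariance by $c^2$.

**Definition 1 (Convex plan).** A convex plan of horizon $N$ consists of compact convex sets $\mathbb Z_0,\dots,\mathbb Z_{N-1}$ of state-action pairs, a closed convex target set $\mathbb Z_N$ of states, and enclosures $F_0,\dots,F_{N-1}$. Each $F_n$ maps $\mathbb Z_n\times\mathbb R^{n_W}$ to nonempty compact sets of states, is Hausdorff continuous, and satisfies

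$$F_n(\lambda\xi+(1-\lambda)\xi')\subseteq\lambda F_n(\xi)+(1-\lambda)F_n(\xi'),\qquad\lambda\in[0,1]. \tag{2}$$

The plan is *valid* if for every $n<N$ and $x\in\mathbb Z_n$ there is a matrix $M$ with $\|M\|_2\le1$ such that

$$\mu(x)+L(x)w\in F_n(x,Mw)\quad\text{for all }w\in\mathbb W. \tag{3}$$

The plan *fails* on a trajectory if $(S_n,A_n)\notin\mathbb Z_n$ for some $n<N$, or if $S_N\notin\mathbb Z_N$.

An affine model is a single-valued enclosure. Nonlinear dynamics are covered by the remainder bounds of Koller et al. (2018) and Frauenknecht et al. (2026). Let $n_W=n_S$ and $\|w\|^2\le\epsilon$ on $\mathbb W$, and let $\nabla\mu$ and $L$ be Lipschitz with constants $\ell_{\nabla\mu}$ and $\ell_L$. Around a nominal pair $x_n$, take

$$F_n(x,w)=z_{n+1}+J_n(x-x_n)+L_nw+\Big(\tfrac{\ell_{\nabla\mu}}2\|x-x_n\|^2+\ell_L\sqrt\epsilon\,\|x-x_n\|+b_n\Big)\mathbb B .$$

Here $\mathbb B$ is the unit ball, and $L_n$ is invertible with $L_nL_n^\top\succeq L(x_n)L(x_n)^\top$. The number $b_n$ bounds, on $\mathbb Z_n$, the distance between the learned affine map $z_{n+1}+J_n(x-x_n)$ and the linearization of $\mu$ at $x_n$. The radius is convex in $x$, which gives (2). Condition (3) holds with $M=L_n^{-1}L(x_n)$.

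Validity thus contains the epistemic part of the problem, and we assume it. In UPSi's terms, one chooses $\mathbb Z_n$ inside the certain set.

**Assumption 2 (Terminal controller).** There are a set $\mathbb T\subseteq\mathbb S$ containing $S_0$ and a controller $\kappa:\mathbb T\to\mathbb A$ that almost surely keeps (1) in $\mathbb T$.

Only Theorem 4 uses Assumption 2.

## 5 Safety Filtering with Gaussian Risk

Section 5.1 states the comparison inequality, and Section 5.2 applies it to a single plan. Section 5.3 presents the filter. Section 5.4 lists noise classes that satisfy Assumption 1.

### 5.1 A Comparison Inequality

**Definition 2 (Probit-convexity).** A function $q$ with values in $[0,1]$ is *probit-convex* if it is lower semicontinuous and the set $\{(y,z):q(y)\le\Phi(z)\}$ is convex.

In other words, $\Phi^{-1}\circ q$ is convex, with infinite values allowed. The indicator of the complement of a closed convex set is an example.

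**Theorem 1 (Comparison).** *Let $W\le_{\rm cx}G$, in any dimension.*

*(a) Every probit-convex function $q$ satisfies $\ \mathbb E\min\{q(W),\theta\}\le\mathbb E\,q(G)$.*

*(b) Every closed convex set $K$ satisfies $\ \mathbb P(W\notin K)\le e\,\mathbb P(G\notin K)$. This remains true if $G$ is replaced, in both the hypothesis and the conclusion, by any vector with a log-concave density.*

*Proof.* See Appendix A. ∎

Part (a) has no multiplicative constant, so it can be applied at every time step without any loss accumulating. The truncation at $\theta$ is paid for only once.

Part (b) handles affine dynamics with constant $L$ under a fixed affine feedback. There the safe noise sequences form a closed convex set. Assumption 1 implies domination of the whole sequence, as one sees by replacing the steps by Gaussians from last to first. Hence the joint failure probability is at most $e$ times the one that Gaussian rollouts estimate.

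### 5.2 Gaussian Risk Certificates

**Definition 3 (Certificate).** Given a convex plan and functions $V_0,\dots,V_N$ of the state, define

$$Q_n(x):=\mathbb E\sup_{s'\in F_n(x,G)}V_{n+1}(s')\quad\text{for }x\in\mathbb Z_n,\qquad Q_n(x):=1\quad\text{otherwise}. \tag{4}$$

The functions form a *certificate* if they are probit-convex, $V_N=1$ outside $\mathbb Z_N$, and $V_n(s)\ge\min_aQ_n(s,a)$ for all $s$ and $n<N$. The *greedy feedback* applies a Borel minimizer of $Q_n(s,\cdot)$.

Only Gaussian noise appears in this definition.

**Theorem 2 (Transfer of Gaussian risk).**

*(a) For every convex plan, the Bellman recursion $V_N=\mathbf 1\{s\notin\mathbb Z_N\}$, $V_n=\min_aQ_n(\cdot,a)$ defines a certificate.*

*(b) Let Assumption 1 hold, and take a valid convex plan with any certificate. Start in $s$, apply $a$, and then follow the greedy feedback. Then*

$$\mathbb P(\text{the plan fails})\le Q_0(s,a)/\theta\le3.25\,Q_0(s,a).$$

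*Proof.* See Appendix A. ∎

The controller is the one designed for the Gaussian model, used without modification. For affine systems it is nearly optimal against the entire noise class.

**Corollary 3 (Distributionally robust risk).** *Let $\mu$ be affine and $L$ constant, and fix sets $\mathbb Z_n$ as in Definition 1 and an initial state. Let $R_\sigma$ be the smallest failure probability of any causal controller under i.i.d. noise $\sigma G$. Let $R_{\rm cx}$ be the smallest worst-case failure probability over all noise processes that satisfy Assumption 1. Define $R_{\rm sub}$ likewise for all processes with $\mathbb E[e^{\langle v,W_t\rangle}\mid\mathcal H_t]\le e^{\|v\|^2/2}$ for every $v$. Then, with the universal constant $C_0$ of Proposition 5(a),*

$$R_1\le R_{\rm cx}\le3.25\,R_1,\qquad R_1\le R_{\rm sub}\le3.25\,R_{C_0}.$$

*Proof.* Gaussian noise belongs to both classes, which gives the lower bounds. For the enclosure $F_n(x,w)=\{\mu(x)+\sigma Lw\}$, the Bellman recursion computes $R_\sigma$. Apply Theorem 2 with $\sigma=1$ and with $\sigma=C_0$. ∎

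### 5.3 Predictive Safety Filter Formulation

Call a convex plan *admissible* if it is valid, $\mathbb Z_n\subseteq\mathbb S\times\mathbb A$ for $n<N$, and $\mathbb Z_N\subseteq\mathbb T$. The sets $\mathbb S$, $\mathbb A$ and $\mathbb T$ need not be convex. Fix deterministic risk allowances $\delta_0,\delta_1,\ldots\ge0$.

The filter either stores a plan, with its certificate and current stage $n$, or is in terminal mode. It starts in terminal mode with savings $c_0=0$. Let $v_t=V_n(S_t)$ if a plan is stored, and $v_t=0$ otherwise. Given the agent's action $a_t$, the filter proceeds as follows.

1. Set the budget $\beta_t=c_t+v_t+\delta_t$.
2. Search over actions $a$ and admissible plans with certificates for
$$\min\ \|a_t-a\|^2\quad\text{s.t.}\quad Q_0(S_t,a)\le\beta_t. \tag{5}$$
If any feasible point is found, apply its action, store its plan, and charge $p_t=Q_0(S_t,a)$.
3. Otherwise, if the stored plan is at a stage $n<N$, apply its greedy action and charge $p_t=Q_n(S_t,A_t)\le v_t$. If it is at stage $N$, or no plan is stored, apply $\kappa$, enter terminal mode, and charge $p_t=0$.
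4. Set $c_{t+1}=\beta_t-p_t\ge0$ and advance the stage.

Where these rules are undefined, the filter may act arbitrarily.

**Theorem 4 (Lifetime safety).** *Let Assumptions 1 and 2 hold. For every agent and every $T\in\mathbb N\cup\{\infty\}$,*

$$\mathbb P\big((S_t,A_t)\notin\mathbb S\times\mathbb A\text{ for some }t\le T\big)\le3.25\sum_{t\le T}\delta_t .$$

*Proof.* See Appendix A. ∎

Since $\beta_t\ge\delta_t$, every action with an admissible plan of Gaussian risk at most $\delta_t$ is feasible in (5). The search need not be optimal, and each new plan may use a retrained model. Successive plans need not be nested.

### 5.4 Noise Classes

**Proposition 5 (Dominated noise).** *The relation $W\le_{\rm cx}cG$ holds in each of the following cases.*

*(a) $\mathbb Ee^{\langle v,W\rangle}\le e^{\|v\|^2/2}$ for all $v$, and $c=C_0$ is a universal constant (van Handel, 2025). Thus $c=C_0\sqrt\epsilon$ works for all centered noise with $\|W\|^2\le\epsilon$.*

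*(b) The coordinates of $W$ are independent, each satisfies the bound in (a), and $c=\sqrt{\pi/2}$ (Zhang, 2026).*

*(c) $W$ is $G$ conditioned on a centered ball, or $W$ is rotation invariant with $\|W\|\le\mathbb E\|G\|$, and $c=1$.*

*(d) $W=\int_0^1H_u\,dB_u$ for a Brownian motion $B$ and a predictable $H$ with $H_uH_u^\top\preceq I$, and $c=1$.*

*Proof.* See Appendix A. ∎

Case (c) contains the truncated Gaussian noise of UPSi's reachable-set experiment. For such noise, the covariance before truncation needs no inflation.

## 6 Sharpness

### 6.1 The Convex Order Is Necessary

**Theorem 6 (Converse).** *Let $W$ be integrable and not satisfy $W\le_{\rm cx}G$, and let $\delta>0$. There are a linear system and a convex plan with polytopic stage constraints and a half-space target such that:*

- *under i.i.d. noise $G$, some controller fails with probability at most $\delta$;*
- *under i.i.d. noise $W$, every controller fails with probability at least $1-\delta$.*

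*Proof.* See Appendix A. ∎

Theorems 2 and 6 give a dichotomy for i.i.d. noise. Either Gaussian risk is reliable up to a factor 3.25 for all valid convex plans, or it can be completely wrong.

A random sign is bounded and has variance one, but $\mathbb E|W|=1>\mathbb E|G|$. It therefore falls on the wrong side, although the Gaussian model has the correct mean and covariance. Noise uniform on $\{\pm\sqrt{n_W}\,e_i\}$ also has identity covariance. Testing with $\|\cdot\|_\infty$ shows that it requires $c\ge\sqrt{n_W/(2\log 2n_W)}$. These examples do not affect worst-case tubes, which use only the support of the noise.

### 6.2 The Constant and the Convexity Conditions

**Proposition 7 (Limits).**

*(a) The constant $e$ in Theorem 1(b) is optimal. The best constant in Theorem 2(b) lies in $[e,3.25]$.*

*(b) Theorem 2(b) holds with no finite constant if the target set may be nonconvex.*

*(c) Theorem 2(b) holds with no finite constant if (2) is dropped and Gaussian risk is computed from rollouts with state-dependent covariance. This is so even for a scalar linear mean and interval constraints.*

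*Proof.* See Appendix A. ∎

Part (c) matters for probabilistic ensembles. Overestimating a state-dependent variance can make raw model rollouts look safer than the real system. The enclosures of Definition 1 exclude this effect.

## 7 Conclusion

For convex plans, a Gaussian noise model bounds the true risk up to a universal factor whenever it dominates the noise in the convex order. For i.i.d. noise, this condition is also necessary. The guarantee covers optimal nonlinear feedback and needs no union bound over constraints, coordinates or time.

We assume that the enclosures are valid and that the domination constant is known. We do not give an efficient algorithm for the optimal certificate, and we report no experiments. Theorem 2 accepts any probit-convex upper solution of the Bellman recursion, which suggests input-convex critics as a route to computation. The exact constant in $[e,3.25]$ remains open, as does the extension of Theorem 2 to other log-concave models.

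## A Proofs

**Lemma 8 (Log-concave shifts of the normal tail).** *Let $Z$ be a centered log-concave real variable and $r\ge1/2$. Then $\mathbb E\,\Phi(Z-r)\ge\Phi(-r)$.*

*Proof.* *Step 1: short right tails.* The function $\Phi(z-r)-\Phi(-r)-\varphi(r)z$ vanishes at $0$. Its derivative is negative for $z<0$ and positive on $(0,2r)$, so it is nonnegative for $z\le2r$. This proves the claim if $Z\le2r$ almost surely. From now on, let the upper end $b$ of the support satisfy $2r<b\le\infty$.

*Step 2: reduction to exponential variables.* Let $T(z)=\mathbb P(Z>z)$. The function $\log T$ is concave. It is differentiable with negative slope at $r$, which is an interior point of the support.

For $0<t<b-r$, let $-(z-a_t)/\lambda_t$ be the affine function that agrees with $\log T$ at $r-t$ and $r+t$. For $t=0$, use the tangent at $r$. Then $T_t(z)=\min\{1,e^{-(z-a_t)/\lambda_t}\}$ is the survival function of $Z_t=a_t+\lambda_tE$, where $E$ is standard exponential. By concavity,

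$$T_t\le T\ \text{ on }[r-t,r+t],\qquad T_t\ge T\ \text{ elsewhere}. \tag{6}$$

The mean $\mathbb EZ_t=a_t+\lambda_t$ is continuous in $t$, and $\mathbb EZ_0\ge0$ by (6). Since $\log T\le0$, we have $a_t\le r-t$. If $b<\infty$, then $\lambda_t\to0$ and $r-t\to2r-b<0$ as $t\uparrow b-r$. If $b=\infty$, concavity gives $\lambda_t\le2\lambda_0$, while $r-t\to-\infty$. In both cases the mean eventually becomes negative, so $\mathbb EZ_t=0$ for some $t\ge0$.

For this $t$ we have $\int(T-T_t)\,dz=0$. Hence, by (6),

$$\mathbb E\,\Phi(Z-r)-\mathbb E\,\Phi(Z_t-r)=\int(T-T_t)(z)\,\big(\varphi(z-r)-\varphi(t)\big)\,dz\ge0 .$$

*Step 3: exponential variables.* It remains to show that $H(\lambda)=\mathbb E\,\Phi(\lambda(E-1)-r)$ is nondecreasing, since $H(0)=\Phi(-r)$. Let $m(y)=y+\varphi(y)/\Phi(y)$ be the mean of $\mathcal N(y,1)$ conditioned to be positive. Completing the square shows that

$$H'(\lambda)=\lambda^{-2}\int_0^\infty(u-\lambda)\,\varphi(u-\lambda-r)\,e^{-u/\lambda}\,du$$

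is a positive multiple of $m(r+\lambda-1/\lambda)-\lambda$.

The function $m$ increases from $0$ to $\infty$, and $m'=1-m(m-y)>0$ is the conditional variance. Put $k=m'/m=1/m-m+y>0$. Then

$$k'=1-k\,(m+1/m)\le1-2k,$$

so $(k-\tfrac12)e^{2y}$ is nonincreasing. It tends to $0$ as $y\to-\infty$, because $0<k\le1/m=O(|y|)$. Thus $k\le1/2$ everywhere.

Given $\lambda>0$, choose $y$ with $m(y)=\lambda$. Then $y=k(y)+\lambda-1/\lambda\le r+\lambda-1/\lambda$. Therefore $m(r+\lambda-1/\lambda)\ge\lambda$, and $H'(\lambda)\ge0$. ∎

**Lemma 9 (Barycenter inequality).** *Let $Y$ have a log-concave density and mean $\bar y$.*

*(a) If $q$ is probit-convex, then $\mathbb E\,q(Y)\ge\min\{q(\bar y),\theta\}$.*

*(b) If $K$ is closed and convex and $\bar y\notin K$, then $\mathbb P(Y\notin K)\ge1/e$.*

*Proof.* For (b), some open half-space with $\bar y$ on its boundary misses $K$. It has probability at least $1/e$ by Grünbaum's inequality.

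For (a), let $C=\{(y,z):q(y)\le\Phi(z)\}$. We may assume that $C\ne\emptyset$ and $q(\bar y)>0$. Take any $r\ge1/2$ with $\Phi(-r)<q(\bar y)$. Then $(\bar y,-r)\notin C$, so there is $(g,\alpha)\neq0$ with

$$\langle g,y-\bar y\rangle\le\alpha(z+r)\quad\text{for all }(y,z)\in C .$$

Since $C$ is closed under increasing $z$, we have $\alpha\ge0$.

If $\alpha=0$, then $q=1$ on the half-space $\langle g,y-\bar y\rangle>0$. Hence $\mathbb E\,q(Y)\ge1/e>\theta$.

If $\alpha>0$, normalize it to $1$. Then $q(y)\ge\Phi(\langle g,y-\bar y\rangle-r)$ for all $y$. The variable $\langle g,Y-\bar y\rangle$ is centered and log-concave, so Lemma 8 gives $\mathbb E\,q(Y)\ge\Phi(-r)$.

The supremum of $\Phi(-r)$ over the allowed $r$ is $\min\{q(\bar y),\theta\}$. ∎

**Lemma 10 (Reduction to log-concave pieces).** *Let $Y$ have a log-concave density, and let $W\le_{\rm cx}Y$. Let $q\ge0$ be Borel and $h\ge0$ lower semicontinuous. Suppose that $\mathbb E\,q(Y')\ge h(\mathbb EY')$ for every $Y'$ with a log-concave density. Then $\mathbb E\,h(W)\le\mathbb E\,q(Y)$.*

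*Proof.* First let $W$ take finitely many values $w_j$ with probabilities $\pi_j>0$. For affine functions $l_j(y)=\langle a_j,y\rangle+b_j$, put $f=\log\sum_je^{l_j}$ and

$$J(a,b)=\mathbb Ef(Y)-\sum_j\pi_j\,l_j(w_j).$$

The function $f$ is convex and Lipschitz, and $f\ge l_j$. Hence $\mathbb Ef(Y)\ge\mathbb Ef(W)\ge\sum_j\pi_jl_j(w_j)$, that is, $J\ge0$.

The function $J$ is continuously differentiable. At a minimizer of $J+\eta\|(a,b)\|^2$ we have $\eta\|(a,b)\|^2\le J(0)$, and so $\|\nabla J\|\le2\sqrt{\eta J(0)}$.

At this minimizer, consider the weights $\omega_j=e^{l_j-f}$. They are positive, log-concave, and sum to one. Reweighting the law of $Y$ by $\omega_j$ therefore gives a log-concave density. Its mass before normalization is $\pi_j'=\mathbb E\,\omega_j(Y)$, and its barycenter is $w_j'=\mathbb E[Y\omega_j(Y)]/\pi_j'$. By hypothesis,

$$\mathbb E\,q(Y)=\sum_j\mathbb E[q(Y)\,\omega_j(Y)]\ge\sum_j\pi_j'\,h(w_j').$$

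The partial derivatives of $J$ are $\pi_j'-\pi_j$ and $\pi_j'w_j'-\pi_jw_j$. As $\eta\to0$, we thus have $\pi_j'\to\pi_j$ and $w_j'\to w_j$. Lower semicontinuity of $h$ gives the claim.

For general $W$, let $W^{(i)}$ be its conditional expectations with respect to finite $\sigma$-algebras that increase to $\sigma(W)$. Then $W^{(i)}\le_{\rm cx}W\le_{\rm cx}Y$, and $W^{(i)}\to W$ almost surely. Lower semicontinuity and Fatou's lemma give $\mathbb E\,h(W)\le\liminf_i\mathbb E\,h(W^{(i)})\le\mathbb E\,q(Y)$. ∎

**Proof of Theorem 1.** Combine Lemmas 9 and 10. For (a), take $h=\min\{q,\theta\}$. For (b), take $q=\mathbf 1\{y\notin K\}$ and $h=q/e$. ∎

**Lemma 11 (The Bellman step preserves probit-convexity).** *If $V_{n+1}$ is probit-convex, then so are*

$$q_n(x,w):=\sup_{s'\in F_n(x,w)}V_{n+1}(s')\quad\text{on }\mathbb Z_n\times\mathbb R^{n_W},$$

*the function $Q_n$, and $\min_aQ_n(\cdot,a)$. The minimum is attained by a Borel selection.*

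*Proof.* Let $q_n(\xi)\le\Phi(z)$ and $q_n(\xi')\le\Phi(z')$. By (2), every point of $F_n(\lambda\xi+(1-\lambda)\xi')$ equals $\lambda s+(1-\lambda)s'$ for some $s\in F_n(\xi)$ and $s'\in F_n(\xi')$. At such a point, $V_{n+1}$ is at most $\Phi(\lambda z+(1-\lambda)z')$. This is the required convexity for $q_n$. Lower semicontinuity follows from that of $V_{n+1}$ and the continuity of $F_n$.

For $x\in\mathbb Z_n$, let $C_x=\{(w,u):q_n(x,w)\le\Phi(u)\}$. These sets are convex, and $\lambda C_x+(1-\lambda)C_{x'}\subseteq C_{\lambda x+(1-\lambda)x'}$. Moreover $\gamma(C_x)=1-Q_n(x)$, because $\Phi$ of a standard normal variable is uniform.

If $Q_n(x)\le\Phi(z)$ and $Q_n(x')\le\Phi(z')$, then $x,x'\in\mathbb Z_n$, $\gamma(C_x)\ge\Phi(-z)$ and $\gamma(C_{x'})\ge\Phi(-z')$. Ehrhard's inequality yields

$$Q_n(\lambda x+(1-\lambda)x')\le\Phi(\lambda z+(1-\lambda)z').$$

Fatou's lemma and the closedness of $\mathbb Z_n$ show that $Q_n$ is lower semicontinuous.

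Finally, the sublevel sets of $Q_n$ below $1$ are compact. The minimum over $a$ is therefore attained, is lower semicontinuous, and has a Borel selection. Its set in Definition 2 is a projection of the convex set belonging to $Q_n$. ∎

**Lemma 12 (One real step).** *Let Assumption 1 hold. Take a valid plan with a certificate and a stage $n<N$, all determined by $\mathcal H_t$. If $(S_t,A_t)\in\mathbb Z_n$, then*

$$\mathbb E\big[\min\{V_{n+1}(S_{t+1}),\theta\}\mid\mathcal H_t\big]\le Q_n(S_t,A_t).$$

*Proof.* Condition on $\mathcal H_t$, put $x=(S_t,A_t)$, and take $M$ from (3). Then $V_{n+1}(S_{t+1})\le q_n(x,MW_t)$.

For an independent copy $G'$ of $G$, the vector $MG+(I-MM^\top)^{1/2}G'$ is standard Gaussian. Jensen's inequality thus gives $MW_t\le_{\rm cx}MG\le_{\rm cx}G$. Apply Theorem 1(a) to $q_n(x,\cdot)$, which is probit-convex by Lemma 11. ∎

**Proof of Theorem 2.** Part (a) follows from Lemma 11 by backward induction.

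For (b), put $Y_0=Q_0(s,a)$ and $Y_n=V_n(S_n)$ for $n\ge1$. Let $\tau$ be the first $n$ with $Y_n\ge\theta$, with $\tau=\infty$ if there is none.

For $n<\min\{\tau,N\}$ we have $Q_n(S_n,A_n)\le Y_n<1$, so $(S_n,A_n)\in\mathbb Z_n$. By Lemma 12, $\min\{Y_{n\wedge\tau},\theta\}$ is a nonnegative supermartingale. Hence $\theta\,\mathbb P(\tau\le N)\le Y_0$.

If $\tau>N$, then all stage constraints hold. Also $V_N(S_N)<1$, so $S_N\in\mathbb Z_N$. ∎

**Proof of Theorem 4.** Let $\tau$ be the first time with $\beta_t\ge\theta$. We first check by induction that every step $t<\tau$ is defined and safe.

If a plan is used, then $p_t\le\beta_t<1$, so $(S_t,A_t)$ lies in its current set $\mathbb Z_n\subseteq\mathbb S\times\mathbb A$. If $\kappa$ is applied at stage $N$, then $v_t<1$, so $S_t\in\mathbb Z_N\subseteq\mathbb T$. In terminal mode, Assumption 2 keeps the state in $\mathbb T$.

For $t<\tau$ we also have $\mathbb E[\min\{v_{t+1},\theta\}\mid\mathcal H_t]\le p_t$. This is Lemma 12 if a plan is used, and both sides vanish otherwise. Therefore

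$$\mathbb E[\min\{\beta_{t+1},\theta\}\mid\mathcal H_t]\le c_{t+1}+p_t+\delta_{t+1}=\beta_t+\delta_{t+1}.$$

Since $\beta_0=\delta_0$, summing over $t$ gives

$$\theta\,\mathbb P(\tau\le T)\le\mathbb E\min\{\beta_{T\wedge\tau},\theta\}\le\sum_{t\le T}\delta_t$$

for finite $T$. Letting $T\to\infty$ covers the remaining case. ∎

**Proof of Proposition 5.** The first claim in (a) is van Handel's theorem, and the second follows from Hoeffding's lemma. In (b), the scalar case is Zhang's theorem, and we replace the coordinates by Gaussians one at a time.

For (c), let $U$ be uniform on the unit sphere and let $f$ be convex. The function $\psi(u)=\mathbb Ef(uU)$ is even and convex, hence nondecreasing for $u\ge0$. We need $\mathbb E\psi(\|W\|)\le\mathbb E\psi(\|G\|)$. In the first case, $\|W\|$ is stochastically smaller than $\|G\|$. In the second case, use monotonicity and Jensen's inequality.

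For (d), add $\int_0^1(I-H_uH_u^\top)^{1/2}dB_u'$ to $W$, where $B'$ is an independent Brownian motion. The sum is standard Gaussian by Lévy's characterization, and its conditional mean given $W$ is $W$. Apply Jensen's inequality. ∎

**Proof of Theorem 6.** There is a convex Lipschitz function $f$ with $\mathbb Ef(W)>\mathbb Ef(G)$. Approximating from below, we may assume that $f$ is a maximum of finitely many affine functions. After subtracting a constant, $\mathbb Ef(G)<0<\mathbb Ef(W)$.

Consider the linear system with state $(y,c)$, started at zero, and scalar action:

$$y_{t+1}=W_t,\qquad c_{t+1}=c_t+a_t .$$

Impose the stage constraints $a\ge f(y)$ and the target $c\le0$. Every trajectory that satisfies the stage constraints has

$$c_N\ge f(0)+\sum_{t=0}^{N-2}f(W_t),$$

with equality for the controller $a=f(y)$.

By the law of large numbers, we can fix $N$ such that the right side is positive with probability at least $1-\delta$ under $W$, and negative with probability at least $1-\delta/2$ under $G$. To make the stage constraints compact, intersect them with a box. Choose it so large that the Gaussian closed loop leaves it with probability at most $\delta/2$. This cannot help any controller under $W$. ∎

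**Proof of Proposition 7.** (a) In one dimension, let $m_u=\mathbb E[G\mid G>u]$. Define $W=G$ on $\{G\le u\}$ and $W=m_u$ otherwise. Then $W\le_{\rm cx}G$, since $W$ is a conditional expectation of $G$. For $K=(-\infty,b]$ with $b\uparrow m_u$, the ratio of failure probabilities tends to $\Phi(-u)/\Phi(-m_u)$. This tends to $e$ as $u\to\infty$, because $m_u=u+(1+o(1))/u$. The example is also a one-step plan with $S_1=W_0$.

(b) Take $S_1=W_0$, the target $\{|s|\ge\eta\}$, and $W_0=0$. The Gaussian risk is at most $\eta$, but failure is certain.

(c) We use stabilization by noise (Khasminskii, 2012). Let $S_{t+1}=1.1\,S_t+S_tW_t$, with the constraint $|S_t|\le1$.

The variable $(1.1+G)^2$ is a mixture of $\chi^2_{1+2j}$ laws, where $j$ is Poisson with mean $1.21/2$. Moreover, $\mathbb E\log\chi^2_{1+2j}\le\mathbb E\log\chi^2_1+2j$ and $\mathbb E\log\chi^2_1<-1.27$. Hence $\mathbb E\log(1.1+G)^2<-0.06$.

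Under Gaussian noise, $\log|S_t/S_0|$ is therefore a random walk with negative drift, and its supremum is almost surely finite. As $S_0\downarrow0$, the Gaussian risk tends to zero uniformly in the horizon. The noise $W_t=0$ satisfies Assumption 1. Under it, $S_t=1.1^tS_0$ violates the constraint for every $S_0>0$ once the horizon is long enough. ∎
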